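\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\newcommand{\cF}{\mathcal F}
\newcommand{\Reg}{\mathfrak R}
\newcommand{\Los}{\mathfrak L}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\pay}{\operatorname{pay}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\tO}{\widetilde O}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Exact Local Minimax Regret]{Exact Local Minimax Regret in Structured Adaptive LQR: The Limits in the Bounded, Logarithmic and Square-Root Phases}
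\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the exact asymptotics of local minimax regret in adaptive linear--quadratic regulation with affinely parametrized dynamics. The parameter lies within $\varepsilon T^{-1/4}$ of a known nominal model, where $T$ is the horizon. Liu showed that this regret is bounded, of order $\log T$, or of order $\sqrt T$. Under the same assumptions, we identify the limit in each phase, at every nominal model and for every $\varepsilon$. In the bounded phase, regret converges to an explicit function of a mixed second derivative of the optimal gain. In the logarithmic phase, we find the leading coefficient and, under a mild further condition on the noise, the additive constant, leaving an error that tends to zero. In the square-root phase, regret divided by $\sqrt T$ converges to the value of a sequential design game that involves neither the horizon nor a state process. The noise need not be Gaussian, and the lower bounds cover all causal policies.
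\end{abstract}

\keywords{Adaptive control, controller identifiability, limit experiments, linear--quadratic regulator, local minimax regret.}

\maketitle

\section{Introduction}\label{sec:intro}
In adaptive linear--quadratic regulation (LQR), the same inputs must regulate an unknown plant and produce the data from which it is learned. Regret over $T$ steps is the expected cost of not knowing the plant. Its growth rate shows whether learning and regulation are in conflict. Its exact value is needed to decide which of two policies with the same rate is better, and whether either can be improved.

The growth rates are well understood. With both dynamics matrices unknown, the optimal rate is $\sqrt T$ up to logarithmic factors \cite{AS,SF}. Knowledge of one matrix can reduce it to a polylogarithmic or logarithmic rate \cite{CCK,JP}. Ziemann and Sandberg \cite{ZS} traced the square-root lower bound to parameter changes that alter the optimal gain but cannot be seen under optimal feedback.

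Liu \cite{Liu} calls the absence of such changes controller identifiability (CI) and classifies minimax regret on balls of radius $\varepsilon T^{-1/4}$. Regret is bounded if the nominal gain derivative vanishes. Otherwise it is $\Theta(\log T)$ under CI and $\Theta(\sqrt T)$ without CI \cite[Theorem~1]{Liu}. Later work gives the rates on fixed parameter sets with partial observations \cite{LiuLQG}, and an $O(\log^2T)$ bound under CI with singular input penalties \cite{VZL}. These results concern orders of growth and do not show that normalized minimax regret converges.

Exact constants are known in related problems. Lai \cite{Lai} and Lai and Wei \cite{LW} obtained efficient logarithmic regret for minimum variance control. Clarke and Barron \cite{CB} found the additive constant in minimax cumulative entropy risk. Jia \cite{Jia} identified the local decision problem, and a threshold below which learning is useless, for a class of continuous-time control tasks. The preprint \cite{Probe} gives a sharp constant in a double limit, and a similar threshold, for a model with confounding. Limit experiments for bandits and batched designs appear in \cite{Adu,HP}.

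We compute the asymptotics of the quantity classified in \cite{Liu}, with $\varepsilon$ fixed. At this scale, a Cram\'er--Rao calculation gives only the coefficient of $\log T$. The prior constraint on the invisible parameters stays relevant until the horizon. When CI fails, the choice of gain changes the information at leading order, and a policy can even afford single inputs of size $T^{1/4}$, for which the Gaussian approximation is false.

The contributions are the following.

1) Under CI, we prove that minimax regret equals $\frac\kappa2\log T+\cC(\varepsilon)+o(1)$. The constant has one part that arises at times of order $\sqrt T$ and another, caused by the invisible parameters, at times of order $T$. The remainder $o(1)$ requires a mild noise condition when $\kappa>0$. The leading coefficient, and the explicit limit when $\kappa=0$, need only the assumptions of \cite{Liu}.

2) When CI fails, we prove that minimax regret divided by $\sqrt T$ converges to the value $\cV(\varepsilon)$ of a design game. There is no genericity or rank condition on the nominal model, no bound on the inputs, and no further assumption on the noise.

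3) We evaluate $\cC(\varepsilon)$ for a class of models, and $\cV(\varepsilon)$ for every model when $\varepsilon$ is below an explicit threshold.

Outside these cases the two constants are given by variational formulas. Our policies use the horizon and the noise law, which the policy of \cite{Liu} does not.

Section~\ref{sec:problem} sets up the model and the limit problems, and Section~\ref{sec:main} states the results. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:ill} works out examples, and Section~\ref{sec:conc} concludes.

\emph{Notation.} We write $\norm z_S^2=z^\top Sz$, $\norm{\cdot}_2$ for the $L^2$ norm of a random variable, $\ip\cdot\cdot_F$ for the Frobenius inner product, and $X\oplus Y$ for a block diagonal matrix. The matrix $G_0$ has independent standard normal entries, and its size is set by the context. TV denotes total variation distance. The squared Hellinger distance between densities is $\int(\sqrt{p_1}-\sqrt{p_2})^2$. Constants $C<\infty$ and $\beta\in(0,1)$ may change between lines. They depend on the nominal instance, the noise law, $x_0$ and $\varepsilon$, and on other quantities only as shown by subscripts.

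\section{Problem Formulation}\label{sec:problem}
\subsection{System model and assumptions}
The state is observed, $x_0$ is fixed, and
\[
 x_{t+1}=A_\theta x_t+B_\theta u_t+w_{t+1},\qquad x_t\in\R^{n_x},\quad u_t\in\R^{n_u}.
\]
The known maps $\theta\mapsto A_\theta,B_\theta$ are affine on $\R^d$, with linear parts $A[\cdot],B[\cdot]$. Each step costs $x_t^\top Qx_t+u_t^\top Ru_t$, with known $Q\succeq0$ and $R\succ0$. A policy chooses $u_t$ measurably with respect to $\cF_t$, which is generated by the states up to time $t$ and independent randomization. The first three assumptions are those of \cite{Liu} and hold throughout.

\begin{assumption}\label{a1}
The $w_t$ are i.i.d., with mean zero and finite covariance $W\succ0$. Their law does not depend on $\theta$.
\end{assumption}

\begin{assumption}\label{a2}
At a known interior parameter $\theta_0$, the pair $(A_{\theta_0},B_{\theta_0})$ is stabilizable and $(Q^{1/2},A_{\theta_0})$ is observable.
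\end{assumption}

\begin{assumption}\label{a3}
The noise has a density $f^2$, where $f\ge0$ has a square-integrable weak gradient.
\end{assumption}

The score is $\psi=-2\nabla f/f$, set to zero where $f=0$. It has mean zero and covariance $J\succ0$ \cite[Lemma~11]{Liu}. By density of test functions, there are maps $\psi_b$, bounded by $b$ together with their first two derivatives, such that $\norm{\psi_b(w)-\psi(w)}_2\to0$ as $b\to\infty$. The next assumption is used only for the additive constant in the logarithmic phase.

\begin{assumption}\label{a4}
For some $\sigma>0$, $\E\norm w^{2+\sigma}<\infty$ and the maps $\psi_b$ can be chosen with $\norm{\psi_b(w)-\psi(w)}_2=O(b^{-\sigma})$.
\end{assumption}

It holds for Gaussian, Laplace and logistic noise, and for Student noise with more than two degrees of freedom.

\subsection{Local minimax regret}
Let $P_\theta$ be the stabilizing Riccati solution, and put
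\[
 S_\theta=R+B_\theta^\top P_\theta B_\theta,\quad
 K_\theta=S_\theta^{-1}B_\theta^\top P_\theta A_\theta,\quad
 F_\theta=A_\theta-B_\theta K_\theta .
\]
Their values at $\theta_0$ are $S,K_0,F$, and $\Sigma$ solves $\Sigma=F\Sigma F^\top+W$. The regret $R_T^\pi(\theta)$ is the expected cost of $\pi$ over $T$ steps minus the least expected cost when $\theta$ is known. With
\[
 r=T^{-1/4},\qquad \Theta_T=\{\theta_0+rh:\norm h\le\varepsilon\},
\]
the object of study is $\Reg_T=\inf_\pi\sup_{\theta\in\Theta_T}R_T^\pi(\theta)$. As in \cite{Liu}, policies may depend on everything except $\theta$.

\subsection{Visible and invisible directions}
Let $K'$ and $K''$ be the first two derivatives of $K_\theta$ at $\theta_0$, and set
\[
 \cZ v=A[v]-B[v]K_0,\qquad \cN=\ker\cZ,\qquad\cM=\cN^\perp .
\]
We always split $h=\mu+\nu$ into its visible part $\mu\in\cM$ and invisible part $\nu\in\cN$. CI means that $K'$ vanishes on $\cN$. We use three results of \cite{Liu}.

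\smallskip
(F1) \cite[Lemma~4 and (6)]{Liu}. Near $\theta_0$, $P_\theta$ and $K_\theta$ are smooth. The Riccati gain $K_{\theta,j}$ and weight $S_{\theta,j}$ with $j$ steps remaining are within $C\beta^j$ of $K_\theta$ and $S_\theta$. For policies of finite cost,
\[
 R_T^\pi(\theta)=\sum_{t<T}\E\norm{u_t+K_{\theta,T-t}x_t}^2_{S_{\theta,T-t}}.
\]

(F2) \cite[Theorem~2]{Liu}. Under CI, $K_{\theta_0+\nu}=K_0$ for small $\nu\in\cN$. Hence $K''[\nu,\nu]=0$, and for bounded $\mu,\bar\mu\in\cM$ and $\nu\in\cN$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
 K_{\theta_0+r(\mu+\nu)}-K_{\theta_0+r\bar\mu}
 =rK'[\mu-\bar\mu]+r^2K''[\mu,\nu]+O(r^2\norm{\mu-\bar\mu}+r^3).
\end{equation}

(F3) The van Trees inequality \cite{GL}, \cite[Appendix~C.1]{Liu}. Let $\theta=\theta_1+sv$, where $s$ has a smooth compactly supported density with Fisher information $i_0$. For a policy of finite Bayes cost and a smooth real function $g$, any estimator of $g(s)$ at time $t$ has mean squared error at least
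\[
 \frac{(\E g'(s))^2}{i_0+\E\sum_{k<t}\norm{A[v]x_k+B[v]u_k}_J^2}.
\]

We measure gains and closed-loop matrices, respectively, by the Hilbert norms
\[
 \norm X_*^2=\tr(SX\Sigma X^\top),\qquad \norm X_I^2=\tr(JX\Sigma X^\top).
\]
Let $\cZ^+X$ be the $\mu\in\cM$ that minimizes $\norm{X-\cZ\mu}_I$, and let $\Pi X=X-\cZ\cZ^+X$. The matrix $G=J^{-1/2}G_0\Sigma^{-1/2}$ is standard Gaussian for $\norm\cdot_I$, so $\cZ^+G$ and $\Pi G$ are independent. Fix a basis $(v_i)$ of $\cM$ such that the $\cZ v_i$ are $I$-orthonormal and the $K'[v_i]$ are $*$-orthogonal. Define
\[
 \kappa=\E\norm{K'[\cZ^+G]}_*^2=\sum_i\norm{K'[v_i]}_*^2 .
\]

\subsection{The limit problem under CI}
Define the bilinear maps
\[
 \Psi(\mu,\nu)=K''[\mu,\nu]+K'\bigl[\cZ^+(B[\nu]K'[\mu])\bigr],\qquad
 \Xi(\mu,\nu)=-\Pi(B[\nu]K'[\mu]).
\]
Once the gain has adapted to $\mu$, the invisible part shifts the closed loop by about $-r^2B[\nu]K'[\mu]$. The portion $\Xi$ of this shift can be detected. The rest biases the estimate of $\mu$, and $\Psi$ is the total gain correction that results.

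Write $\mmse(X\mid Y)=\E\norm{X-\E[X\mid Y]}_*^2$. Let $h$ have law $\lambda$ on $\{\norm h\le\varepsilon\}$, independently of $G$, and put
\begin{align*}
 m_1(s)&=\mmse\bigl(K'[\mu]\bigm|\cZ\mu+s^{-1/2}G\bigr),\\
 m_2(s)&=\mmse\bigl(\Psi(\mu,\nu)\bigm|\mu,\ \Xi(\mu,\nu)+s^{-1/2}\Pi G\bigr),\\
 \Phi_\tau(\lambda)&=\int_0^\tau m_1(s)\,ds-\kappa\log\tau+\int_0^1m_2(s)\,ds .
\end{align*}
Since $m_1(s)\le\kappa/s$, the function $\Phi_\tau$ is nonincreasing in $\tau$. Set
\begin{equation}\label{eq:C}
 \cC(\varepsilon)=\sup_\lambda\lim_{\tau\to\infty}\Phi_\tau(\lambda).
\end{equation}
This number is finite. Indeed, $\Phi_1$ is bounded, and for a smooth product prior in the basis $(v_i)$ the van Trees inequality gives $m_1(s)\ge\kappa/(s+C)$.

\subsection{The design game}
For $D\in\R^{n_x\times(n_x+n_u)}$ and $\Gamma\succeq0$, a \emph{$\Gamma$-observation} of $D$ is the Gaussian matrix $JD\Gamma+J^{1/2}G_0\Gamma^{1/2}$. Independent $\Gamma$- and $\Gamma'$-observations sum to a $(\Gamma+\Gamma')$-observation. The sum is sufficient, so it can also be split into two such observations without knowing $D$.

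A player is told $\mu\in\cM$, while $\nu\in\cN$ and $\eta\in\cM$ are hidden. Put
\[
 D=[\cZ\eta,\ B[\nu]],\qquad
 \pay_h(\Gamma)=\tr\bigl(S\,[K'[h],I]\,\Gamma\,[K'[h],I]^\top\bigr).
\]
There are two kinds of moves, each with fresh noise.
\begin{itemize}
\item A \emph{matrix move} is a matrix $\Gamma\succeq0$ whose upper left block is $\tau\Sigma$, where $\tau\ge0$ is its duration. It costs $\pay_h(\Gamma)$ and returns a $\Gamma$-observation of $D$.
\item A \emph{pulse} is a vector $z\in\R^{n_u}$. It takes no time, costs $\norm z_S^2$, and returns $B[\nu]z+w$, where $w$ has the noise law.
\end{itemize}
A strategy makes a bounded number of bounded moves, adaptively and possibly at random, with total duration one. Payments are not observed. Define
\begin{equation}\label{eq:V}
 \cV(\varepsilon)=\sup_{\norm\mu\le\varepsilon}\ \inf_{\text{strategies}}\ 
 \sup_{\eta\in\cM,\ \norm{\mu+\nu}\le\varepsilon}\E[\text{total payment}].
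\end{equation}
A matrix move of duration $\tau>0$ is $\tau$ times the covariance of $(x,-Ux+g)$, for some gain $U$ and independent centered $x,g$ with covariances $\Sigma,\Lambda$. It costs $\tau\norm{U-K'[h]}_*^2+\tau\tr(S\Lambda)$ and represents feedback with additive probing. The nuisance $\eta$ is the remaining error in the visible parameter, in units of $T^{-1/2}$. For Gaussian noise, pulses are equivalent to the moves $0\oplus zz^\top$ and can be omitted.

\section{Main Results}\label{sec:main}
\subsection{Exact asymptotics}
\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a1}--\ref{a3}, the following hold for every $\varepsilon>0$ as $T\to\infty$.
\begin{enumerate}
\item If $K'=0$, then
\[
 \Reg_T\to\frac{\varepsilon^4}{4}\max\bigl\{\norm{K''[m,n]}_*^2:\ m\in\cM,\ n\in\cN,\ \norm m,\norm n\le1\bigr\}.
\]
\item If CI holds and $K'\ne0$, then $\Reg_T/\log T\to\kappa/2>0$. If Assumption~\ref{a4} also holds, then
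\[
 \Reg_T=\frac\kappa2\log T+\cC(\varepsilon)+o(1).
\]
\item If CI fails, then $\Reg_T/\sqrt T\to\cV(\varepsilon)\in(0,\infty)$.
\end{enumerate}
\end{theorem}

The proof occupies Sections~\ref{sec:upper} and~\ref{sec:lower}.

\subsection{Evaluation of the constants}
The next two results are proved in Appendix~\ref{app:eval}.

\begin{proposition}\label{prop:C}
Suppose CI holds, $\Xi=0$, and $\norm{K'[\mu]}_*^2=\varrho\norm{\cZ\mu}_I^2$ on $\cM\neq\{0\}$ for some $\varrho>0$. Let $\mathcal I$ be the matrix of the form $\norm{\cZ\mu}_I^2$ in a Euclidean orthonormal basis of $\cM$, and let
\[
 p(\mu)=(\varepsilon^2-\norm\mu^2)\max_{n\in\cN,\ \norm n\le1}\norm{\Psi(\mu,n)}_*^2 .
\]
Then
\[
 \cC(\varepsilon)=2\varrho\log\int_{\mu\in\cM,\ \norm\mu\le\varepsilon}
 e^{p(\mu)/(2\varrho)}\sqrt{\det\frac{\mathcal I}{2\pi e}}\ d\mu .
\]
\end{proposition}

Proportionality is automatic when $\dim\cM=1$ and $K'\ne0$. If $\cN=\{0\}$, then $p=0$ and the formula takes the form found by Clarke and Barron \cite{CB}. The exponential weight is the price of the invisible parameters.

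\begin{proposition}\label{prop:V}
Suppose CI fails. Let $v$ maximize $\norm{K'[v]}_*$ over unit vectors of $\cN$. Put $H_*=\norm{K'[v]}_*^2$ and $I_*=\norm{J^{1/2}B[v]S^{-1/2}}_{\rm op}^2$. Then $\cV$ is nondecreasing and bounded, and
\[
 \cV(\varepsilon)=H_*\varepsilon^2\qquad\text{whenever }4H_*I_*\varepsilon^4\le1 .
\]
\end{proposition}

In particular, $\lim_{\varepsilon\to\infty}\lim_{T\to\infty}\Reg_T/\sqrt T$ exists at every nominal model. Below the threshold, it is optimal to learn the visible parameter and ignore the invisible one. This is the analogue of the no-learning results in \cite{Jia,Probe}. We do not claim that the threshold is sharp.

\section{Policies and Regret Upper Bounds}\label{sec:upper}
\subsection{Stationary loss and adaptive designs}
Put $\ell=\lceil\log^2T\rceil$, $e_t=u_t+K_\theta x_t$, and
\[
 L^\pi(\theta)=\E\sum_{t<T}\norm{e_t}_S^2,\qquad
 \Los_T=\inf_\pi\sup_{\theta\in\Theta_T}L^\pi(\theta).
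\]
The following lemma, proved in Appendix~\ref{app:red}, lets us work with $\Los_T$.

\begin{lemma}\label{lem:red}
$\Reg_T=(1+O(r))\Los_T+o(1)$.
\end{lemma}

Any product of $j$ matrices close to $F$ has norm at most $C\beta^j$. Let $\bar x_{t+1}=F\bar x_t+w_{t+1}$, started independently in its stationary law. For every policy,
\[
 x_{t+1}-\bar x_{t+1}=F_\theta(x_t-\bar x_t)+(F_\theta-F)\bar x_t+B_\theta e_t .
\]
Therefore, for $\theta\in\Theta_T$ and $n\le T$,
\begin{equation}\label{eq:energy}
 \E\sum_{t<n}\norm{x_t-\bar x_t}^2\le C\bigl(1+r^2n+L^\pi(\theta)\bigr).
\end{equation}
If $n\to\infty$ and $\sup_{\Theta_T}L^\pi=o(n)$, the ergodic theorem for $\bar x$ then gives, uniformly on $\Theta_T$,
\begin{equation}\label{eq:lln}
 \E\max_{k\le n}\Bigl\lVert\frac1n\sum_{t<k}(x_tx_t^\top-\Sigma)\Bigr\rVert\to0 .
\end{equation}
This also implies $\max_{t<n}\norm{x_t}^2/n\to0$ in probability.

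A \emph{design} chooses a bounded number of vectors $\zeta_t$, using past observations and independent randomization, and observes $y_{t+1}=D\zeta_t+w_{t+1}$. Its transcript is the record of all these choices and observations. Write $V=\sum\zeta_t\zeta_t^\top$ and $\Delta=\sum\psi(y_{t+1})\zeta_t^\top$.

A policy is a design in the following way. Let $\theta=\bar\theta+r\nu+r^2\eta$ with $\bar\theta$ known, and set
\[
 a_t=(u_t+K_0x_t)/r,\quad \zeta_t=T^{-1/2}(x_t,a_t),\quad
 y_{t+1}=x_{t+1}-A_{\bar\theta}x_t-B_{\bar\theta}u_t .
\]
Since $\cZ\nu=0$, we have the exact identities
\begin{equation}\label{eq:reg}
\begin{aligned}
 y_{t+1}&=[\cZ\eta,\ B[\nu+r\eta]]\,\zeta_t+w_{t+1},\\
 T^{-1/2}\norm{e_t}_S^2&=\norm{[(K_\theta-K_0)/r,\ I]\,\zeta_t}_S^2 .
\end{aligned}
\end{equation}

The next lemma adapts Le Cam's theory \cite{vdV,Swe} to designs. Its proof is in Appendix~\ref{app:lan}.

\begin{lemma}\label{lem:lan}
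\leavevmode
\begin{enumerate}
\item[(a)] The squared Hellinger distance between $d+w$ and $d'+w$ is at most $\frac14\norm{d-d'}_J^2$. For $\Gamma$-observations of $D,D'$ it is at most $\frac14\tr(J(D-D')\Gamma(D-D')^\top)$. If the conditional squared Hellinger distances of two sequential laws sum to at most $\sigma$ on every path, their TV is at most $\sqrt\sigma$.
\item[(b)] Suppose a sequence of designs has $\max_t\norm{\zeta_t}\to0$ and $V\to\Gamma$ in probability under $D=0$, with $\Gamma$ deterministic. Under any parameters $D_j\to D$, the statistic $\Delta$ converges in law to a $\Gamma$-observation of $D$.
\item[(c)] Fix $\Gamma$, $\sigma>0$ and a bounded set of parameters. Suppose $\norm{\zeta_t}\le d$ and $V\preceq\Gamma-\sigma I$ on every path. A kernel not depending on $D$ turns a $\Gamma$-observation into the transcript followed by a fresh $(\Gamma-V)$-observation. Its TV error tends to zero as $d\to0$, uniformly over designs and parameters.
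\item[(d)] Let $(D_j,Y_j)\to(D,Y)$ be uniformly bounded random parameters and targets, independent of the noise and the randomization. If the two limits assumed in \textup{(b)} hold under the joint law, then
\[
 \liminf_j\mmse(Y_j\mid\text{transcript})\ge\mmse(Y\mid\Gamma\text{-observation of }D).
\]
\end{enumerate}
\end{lemma}

\subsection{A nearly efficient statistic}
We use a truncated version of Le Cam's one-step estimator. Put
\[
 b=e^{\sqrt{\log T}},\qquad
 \omega_T=r+\norm{\psi_b(w)-\psi(w)}_2+\norm{\bar x_0\mathbf 1\{\norm{\bar x_0}>b\}}_2 .
\]
Then $\omega_T\to0$, and $\omega_T\log T\to0$ under Assumption~\ref{a4}. We write $\tO(a)$ for a term of $L^2$ norm at most $Cb^Ca$. Note that $b^C=T^{o(1)}$.

Integration by parts gives $\E\nabla\psi_b(w)=\E\psi_b(w)\psi(w)^\top=J+O(\omega_T)$. Define
\[
 \chi=(\E\nabla\psi_b(w))^{-1}(\psi_b-\E\psi_b(w)),\qquad
 q(x)=\Sigma_b^{-1}x\min\{1,(2-\norm x/b)_+\},
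\]
where $\Sigma_b$ is chosen so that $\E\bar x_0q(\bar x_0)^\top=I$. Then $\E\chi(w)=0$ and $\E\nabla\chi(w)=I$. Moreover, $\chi(w)$ and $q(\bar x_0)$ are within $O(\omega_T)$ in $L^2$ of $J^{-1}\psi(w)$ and $\Sigma^{-1}\bar x_0$.

For a deterministic interval $[t_0,t)$ of length $n\le T$ and an $\cF_{t_0}$-measurable center $\bar\theta\in\Theta_T$, let
\[
 X[t_0,t;\bar\theta]=\frac1n\sum_{k=t_0}^{t-1}\chi(x_{k+1}-A_{\bar\theta}x_k-B_{\bar\theta}u_k)\,q(x_k)^\top .
\]
Restart $\bar x$ at $t_0$ from an independent stationary state, and put $N=\frac1n\sum_k\chi(w_{k+1})q(\bar x_k)^\top$. This is an average of stationary martingale differences. Orthogonality and the martingale central limit theorem \cite{HH} give
\begin{equation}\label{eq:N}
 \E\norm{K'[\cZ^+N]}_*^2=\frac\kappa n(1+O(\omega_T)),\qquad
 \sqrt n\,N\Rightarrow G\quad(n,T\to\infty).
\end{equation}

\begin{lemma}\label{lem:stat}
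Let $\theta\in\Theta_T$ and $u_k=-K^{(k)}x_k$, with adapted gains satisfying $\norm{K^{(k)}-K_0}\le Cr$. With $v=\theta-\bar\theta$ and $\rho=r+n^{-1/2}$,
\begin{multline}\label{eq:stat}
 X[t_0,t;\bar\theta]=\cZ v-\frac1n\sum_kB[v](K^{(k)}-K_0)x_kq(x_k)^\top+N\\
 +\tO\bigl(\rho(\norm{\cZ v}_2+n^{-1/2})\bigr).
\end{multline}
Also $\frac1n\sum_kx_kq(x_k)^\top=I+\tO(\rho)$. Both statements remain true if $b$ is a large fixed constant.
\end{lemma}

\begin{proof}
All closed-loop matrices are $F+O(r)$. Thus $\norm{x_{t_0}}_2\le C$, and given $\cF_{t_0}$ the $L^2$ norm of $x_k-\bar x_k$ is at most $C(r+\beta^{k-t_0}(1+\norm{x_{t_0}}))$. The maps $q(x)$ and $xq(x)^\top$ vanish for $\norm x>2b$ and are bounded and Lipschitz with constants $O(b^2)$. Covariances of Lipschitz functions of $\bar x_k$ decay geometrically. Hence, given $\cF_{t_0}$,
\begin{equation}\label{eq:gram}
 \frac1n\sum_kx_kq(x_k)^\top=I+\tO(\rho+\norm{x_{t_0}}/n).
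\end{equation}

The argument of $\chi$ is $w_{k+1}+E_kx_k$, where $E_k=\cZ v-B[v](K^{(k)}-K_0)=O(r)$. Expand
\[
 \chi(w+E_kx_k)=\chi(w)+E_kx_k+(\nabla\chi(w)-I)E_kx_k+O(b\norm{E_kx_k}^2),
\]
multiply by $q(x_k)^\top$, and average. By martingale orthogonality, the first term gives $N+\tO(\rho n^{-1/2})$ and the third gives $\tO(rn^{-1/2})$. The fourth gives $\tO(r\norm{\cZ v}_2+r^4)$, and $r^4\le\rho n^{-1/2}$. In the second, apply \eqref{eq:gram} to the $\cF_{t_0}$-measurable factor $\cZ v$.
\end{proof}

For the center $\theta_0$ and $\theta=\theta_0+rh$, the lemma reads
\begin{equation}\label{eq:X}
 X_t:=X[0,t;\theta_0]=r\cZ\mu+N_t+\tO(r^2+1/t).
\end{equation}

\subsection{Upper bound under CI}
\begin{proposition}\label{prop:upCI}
Under CI, $\Los_T\le\frac\kappa2(1+C\omega_T)\log T+\cC(\varepsilon)+o(1)$.
\end{proposition}

\begin{proof}
\emph{Step 1: rules for the limit problem.} For $\tau\ge1$ and bounded continuous gain-valued functions $\phi=(\phi_1,\phi_2)$, let
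\begin{align*}
 \mathcal E_\tau(\phi,h)={}&\int_0^\tau\E\norm{\phi_1(s,\cZ\mu+s^{-1/2}G)-K'[\mu]}_*^2\,ds-\kappa\log\tau\\
 &+\int_0^1\E\norm{\phi_2(s,\mu,\Xi(\mu,\nu)+s^{-1/2}\Pi G)-\Psi(\mu,\nu)}_*^2\,ds .
\end{align*}
This is continuous in $h$ and convex in $\phi$. Bounded continuous functions are dense in $L^2$, so $\Phi_\tau(\lambda)=\inf_\phi\int\mathcal E_\tau(\phi,h)\,\lambda(dh)$. In particular $\Phi_\tau$ is upper semicontinuous on the weakly compact set of priors. The minimax theorem \cite{Fan} gives $\inf_\phi\max_h\mathcal E_\tau=\max_\lambda\Phi_\tau$. The sets $\{\lambda:\Phi_\tau(\lambda)\ge\inf_{\tau'}\max\Phi_{\tau'}\}$ are nonempty, compact and nested, so they have a common point. Consequently
\begin{equation}\label{eq:dual}
 \inf_{\tau,\phi}\max_{\norm h\le\varepsilon}\mathcal E_\tau(\phi,h)=\cC(\varepsilon).
\end{equation}

\emph{Step 2: the policy.} Fix $\tau$ and $\phi$. Let $t_1=\lceil T^{3/4}\rceil$ and $t_2=\lceil T^{7/8}\rceil$. Let $\hat\mu$ be the projection of $\cZ^+X_{t_1}/r$ onto the $\varepsilon$-ball. Put $\bar\theta=\theta_0+r\hat\mu$ and $X_t'=X[t_1,t;\bar\theta]$, and denote the noise term of $X_t'$ by $N_t'$. Define
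\[
 \widetilde K_t=
 \begin{cases}
 K_0+r\phi_1(t/\sqrt T,X_t/r),&1\le t<\tau\sqrt T,\\
 K_0+K'[\cZ^+X_t],&\tau\sqrt T\le t<t_2,\\
 K_{\bar\theta}+K'[\cZ^+X'_t]+r^2\phi_2(t/T,\hat\mu,\Pi X_t'/r^2),&t_2\le t<T.
 \end{cases}
\]
Fix a $*$-ball about $K_0$ of radius $Cr$ that contains $K_\theta$ for all $\theta\in\Theta_T$. The gain $K^{(t+\ell)}$ is the $*$-projection of $\widetilde K_t$ onto this ball. Up to time $\ell$ the gain is $K_0$.

Because all closed-loop matrices are $F+O(r)$,
\[
 \Bigl\lVert x_t-\sum_{j<\ell}F^jw_{t-j}\Bigr\rVert
 \le C\beta^\ell\norm{x_{t-\ell}}+Cr\sum_{j<\ell}\beta^j\norm{w_{t-j}} .
\]
The delay makes these noises independent of $K^{(t)}$, and projection does not increase the error. Hence
\begin{equation}\label{eq:delay}
 L^\pi(\theta)\le(1+Cr)\sum_{1\le t<T}\E\norm{\widetilde K_t-K_\theta}_*^2+o(1).
\end{equation}

\emph{Step 3: gain errors.} In the second range, \eqref{eq:X} and CI give
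\begin{equation}\label{eq:err2}
 \widetilde K_t-K_\theta=K'[\cZ^+N_t]+\tO(r^2).
\end{equation}
Equation \eqref{eq:X} also gives $\norm{r(\hat\mu-\mu)}_2=O(T^{-3/8})$. For $X_t'$ with $t\ge t_2$, the remainder in \eqref{eq:stat} is therefore $\tO(T^{-5/8})$.

The averaged sum in \eqref{eq:stat} is $\tO(r^2)$ whatever the gains are. Together with \eqref{eq:taylor} and \eqref{eq:err2}, this crude bound shows that $K^{(k)}-K_\theta=\tO(T^{-3/8})$ for all $k\ge t_1$. It follows that
\[
 B[\theta-\bar\theta](K^{(k)}-K_0)=r^2B[\nu]K'[\mu]+\tO(T^{-5/8}).
\]
Substituting this into \eqref{eq:stat} and using \eqref{eq:taylor} again, we obtain for $t\ge t_2$
\begin{align}
 X_t'&=r\cZ(\mu-\hat\mu)-r^2B[\nu]K'[\mu]+N_t'+\tO(T^{-5/8}),\label{eq:X2}\\
 \widetilde K_t-K_\theta&=K'[\cZ^+N_t']+r^2\bigl(\phi_2-\Psi(\mu,\nu)\bigr)+\tO(T^{-5/8}).\label{eq:err3}
\end{align}

\emph{Step 4: summation.} By compactness it suffices to treat $\theta=\theta_0+rh_T$ with $h_T\to h$. If $t/\sqrt T\to s>0$, then $X_t/r\Rightarrow\cZ\mu+s^{-1/2}G$. By bounded convergence, the first range of the sum in \eqref{eq:delay} tends to the first integral in $\mathcal E_\tau$.

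The squared remainders in \eqref{eq:err2} and \eqref{eq:err3} sum to $T^{-1/8+o(1)}$, while the squared main terms sum to $O(\log T)$. The remainders thus change the total by $o(1)$. By \eqref{eq:N}, the squares of the noise terms sum to
\[
 \kappa(1+O(\omega_T))\Bigl(\sum_{\tau\sqrt T\le t<t_2}\frac1t+\sum_{t_2\le t<T}\frac1{t-t_1}\Bigr)
 =\kappa(1+O(\omega_T))\log\frac{\sqrt T}{\tau}+o(1).
\]

If $t/T\to s>0$, then by \eqref{eq:X2}
\[
 (\hat\mu,\ \Pi X_t'/r^2,\ \cZ^+N_t'/r^2)\Rightarrow
 (\mu,\ \Xi(\mu,\nu)+s^{-1/2}\Pi G,\ s^{-1/2}\cZ^+G).
\]
So the squares of the second term of \eqref{eq:err3} sum in the limit to the second integral in $\mathcal E_\tau$. The expected cross term at time $t$, multiplied by $T$, is at most $C_\phi(t/T)^{-1/2}$ in absolute value. It tends to zero for each $s$, by $L^2$ boundedness and the independence of $\cZ^+G$ and $\Pi G$. Hence the cross terms sum to $o(1)$. We conclude that
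\[
 L^\pi(\theta)\le\tfrac\kappa2(1+C\omega_T)\log T+\mathcal E_\tau(\phi,h)+o(1),
\]
and \eqref{eq:dual} completes the proof.
\end{proof}

\subsection{Playing the game on the plant}
\begin{proposition}\label{prop:upV}
$\limsup_T\Los_T/\sqrt T\le\cV(\varepsilon)$.
\end{proposition}

\begin{proof}
\emph{Step 1: finitely many strategies and moves.} Fix $\delta\in(0,1)$. By Lemma~\ref{lem:lan}(a), the expected payment of a fixed strategy is continuous in $(\mu,\nu)$, uniformly in $\eta$. Compactness therefore gives $\delta'>0$ and finitely many strategies with the following property. To each $\hat\mu$ in the $\varepsilon$-ball of $\cM$ we can assign, measurably, one whose expected payment is at most $\cV(\varepsilon)+\delta$ for all $\eta$ and all $\norm h\le\varepsilon$ with $\norm{\mu-\hat\mu}\le\delta'$.

At a further cost $\delta$, we may assume that only finitely many distinct moves occur and that all matrix moves are positive definite. To arrange this, round pulses to a fine net, which changes the observation laws little by Lemma~\ref{lem:lan}(a). Replace each $\Gamma$ by a slightly larger matrix move from a finite set, and split off a $\Gamma$-observation from the result. The total duration is now at least one.

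\emph{Step 2: the policy.} Apply $K_0$ for $\lceil\delta T\rceil$ steps, at loss $C\delta\sqrt T$. Use \eqref{eq:X} with fixed $b$ to form an estimate $\hat\mu$ in the $\varepsilon$-ball. Then $\eta=(\mu-\hat\mu)/r$ satisfies $\E\norm\eta^2\le C/\delta$, and \eqref{eq:reg} holds with $\bar\theta=\theta_0+r\hat\mu$. Run the strategy assigned to $\hat\mu$ as follows.

For a matrix move with parameters $(\tau,U,\Lambda)$, apply $a_t=-Ux_t+g_t$ for $\lceil\tau T\rceil$ steps, with independent $g_t\sim\mathrm N(0,\Lambda)$. Report $\Delta+\sigma G_0$ to the strategy, where $\Delta$ is computed on these steps and $\sigma>0$ is small. For a pulse $z$, apply $a_t=\sqrt Tz$ once and report $y_{t+1}$. The moves extend beyond time $T$. Counting all of them only increases the loss.

\emph{Step 3: the loss.} The closed-loop matrices are $F+O(r)$, the probes have size $O(r)$ in $L^2$, and there are boundedly many pulses of size $O(1/r)$. Hence $\E\sum_t\norm{x_t-\bar x_t}^2=O(\sqrt T)$. A move has boundedly many possible starting times. By the ergodic theorem, its Gram matrix $\sum\zeta_t\zeta_t^\top$ is $\Gamma+o(1)$ in $L^1$, or $0\oplus zz^\top+o(1)$ for a pulse. By \eqref{eq:reg}, the loss of all moves divided by $\sqrt T$ equals the expected payment for the moves made, plus $o(1)$.

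With probability at least $1-C/(\delta M^2)-o(1)$, we have $\norm\eta\le M$ and every move starts from a state of norm at most $T^{3/8}$. Condition on any sequence of such histories, and pass to a subsequence on which $(\eta,\nu)$ converges. For a matrix move, Lemma~\ref{lem:lan}(b) shows that $\Delta$ converges in law to a $\Gamma$-observation of $[\cZ\eta,B[\nu]]$. Adding $\sigma G_0$ to both turns this into convergence in TV. Since $\Gamma\succ0$, the addition changes the law of a $\Gamma$-observation by an amount that vanishes with $\sigma$, uniformly in the parameter. For a pulse, the TV error tends to zero by \eqref{eq:reg} and Lemma~\ref{lem:lan}(a).

The number of moves and the payments are bounded. Letting $T\to\infty$, then $M\to\infty$ and $\sigma\to0$, gives $\limsup\Los_T/\sqrt T\le\cV(\varepsilon)+C\delta$.
\end{proof}

\section{Regret Lower Bounds}\label{sec:lower}
\begin{proposition}\label{prop:low}
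\leavevmode
\begin{enumerate}
\item Under CI, $\Los_T\ge\frac\kappa2(1-C\omega_T)\log T+\cC(\varepsilon)-o(1)$.
\item In all cases, $\liminf_T\Los_T/\sqrt T\ge\cV(\varepsilon)$.
\end{enumerate}
\end{proposition}

The two parts are proved in Sections~\ref{sec:lowCI} and~\ref{sec:lowV}.

\subsection{From control loss to posterior variance}
For a prior on $\Theta_T$ and a policy $\pi$, let $\mathsf m_t=\mmse(K_\theta\mid\cF_t)$.

\begin{lemma}\label{lem:post}
If $\sup_{\Theta_T}L^\pi=O(\log T)$, then
\[
 \sup_{\Theta_T}L^\pi\ge(1-C\omega_T)\sum_{t<T}\mathsf m_t-o(1).
\]
\end{lemma}

\begin{proof}
Let $\widehat K_t=\E[K_\theta\mid\cF_t]$, and let $\cl$ be the projection onto the ball of radius $b$. Since $u_t$ and $x_t$ are $\cF_t$-measurable,
\[
 \E\norm{e_t}_S^2\ge\E\norm{(K_\theta-\widehat K_t)x_t}_S^2
 \ge\E\norm{(K_\theta-\widehat K_t)\cl(x_t)}_S^2 .
\]
For $t\ge\ell$, put $\check x_t=\sum_{j<\ell}F_\theta^jw_{t-j}$ and write the last vector as
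\[
 (K_\theta-\widehat K_{t-\ell})\cl(\check x_t)
 +(K_\theta-\widehat K_{t-\ell})\bigl(\cl(x_t)-\cl(\check x_t)\bigr)
 -(\widehat K_t-\widehat K_{t-\ell})\cl(x_t).
\]
Given $\theta$, the vector $\cl(\check x_t)$ is independent of $\cF_{t-\ell}$ and has second moment $\Sigma+O(\omega_T)$. So the first term has mean square at least $(1-C\omega_T)\mathsf m_{t-\ell}$.

We have $x_t-\check x_t=F_\theta^\ell x_{t-\ell}+\sum_{j<\ell}F_\theta^jB_\theta e_{t-1-j}$, and all gain differences are $O(r)$. Thus the mean squares of the second term sum to $O(r^2\log T)$. The martingale $\widehat K_t$ has total variance $O(r^2)$, so those of the third term sum to $O(b^2\ell r^2)$. Both sums are $T^{-1/2+o(1)}$. Apply the triangle inequality in $L^2$ over time and probability, and note that the last $\ell$ values of $\mathsf m_t$ sum to $O(\ell r^2)$.
\end{proof}

\subsection{Lower bound under CI}\label{sec:lowCI}
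\begin{proof}[Proof of Proposition~\ref{prop:low}, part 1]
By Proposition~\ref{prop:upCI}, we may restrict to policies with $\sup L^\pi=O(\log T)$. Fix a prior $\lambda$, a small $\alpha>0$ and a large $M$, and put $\gamma=1-2\alpha/\varepsilon$. Draw $\mu+\nu$ from $\lambda$. Independently draw $\xi,\xi'$ in the unit ball of $\cM$, with i.i.d.\ coordinates in the basis $(v_i)$ that have a smooth density of finite Fisher information. Set
\begin{gather*}
 \mu'=\gamma\mu+\alpha\xi,\qquad \nu'=\gamma\nu,\qquad
 \eta=M\xi'+\cZ^+(B[\nu']K'[\mu']),\\
 \theta=\theta_0+r(\mu'+\nu')+r^2\eta .
\end{gather*}
Then $\theta\in\Theta_T$ for large $T$. We bound $\mathsf m_t$ on three time scales, using that additional conditioning cannot increase it.

\emph{Times $t\sim s\sqrt T$.} Write $\theta=\theta_0+rh_T$. The data form a design with $\zeta_k=r(x_k,u_k+K_0x_k)$ and $D=[\cZ h_T,B[h_T]]$. By \eqref{eq:lln} and the bound on $L^\pi$, we have $V\to s\Sigma\oplus0$ and $\max_k\norm{\zeta_k}\to0$ in probability. The limiting observation is equivalent to $\cZ\mu'+s^{-1/2}G$, and $(K_\theta-K_0)/r\to K'[\mu']$. Lemma~\ref{lem:lan}(d), followed by conditioning on $\xi$, gives
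\begin{equation}\label{eq:early}
 \liminf\sqrt T\,\mathsf m_t\ge\gamma^2m_1(\gamma^2s).
\end{equation}

\emph{Times $t\ge\sqrt T$.} Take $i$ with $K'[v_i]\ne0$, and condition on all prior variables except the coordinate $\xi_i$. Then $\theta$ is affine in $r\alpha\xi_i$, with direction $v=v_i+O(r)$ and prior information $C_\alpha\sqrt T$. We have
\[
 A[v]x_k+B[v]u_k=(\cZ v_i+O(r))x_k+B[v]e_k .
\]
By \eqref{eq:energy}, the information sum in (F3) is at most $t(1+O(r\sqrt{\log T}))$. Apply (F3) to $\ip{K_\theta}{K'[v_i]}_*/\norm{K'[v_i]}_*$, whose derivative is $\norm{K'[v_i]}_*+O(r)$. Summing over the orthogonal directions $K'[v_i]$ gives
\begin{equation}\label{eq:middle}
 \mathsf m_t\ge\bigl(1-O(r\sqrt{\log T})\bigr)\frac{\kappa}{t+C_\alpha\sqrt T}.
\end{equation}

\emph{Times $t\sim sT$.} Condition on $(\mu,\xi)$ and use \eqref{eq:reg} with $\bar\theta=\theta_0+r\mu'$. Under CI, $a_k=e_k/r-(K'[\mu']+o(1))x_k$, and $T^{-1}r^{-2}\E\sum\norm{e_k}^2\to0$. So $\max_k\norm{\zeta_k}\to0$, and $V$ tends to $s$ times the covariance of $(\bar x_0,-K'[\mu']\bar x_0)$. The limiting observation is equivalent to
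\[
 \cZ\eta-B[\nu']K'[\mu']+s^{-1/2}G=M\cZ\xi'+\Xi(\mu',\nu')+s^{-1/2}G .
\]
By \eqref{eq:taylor}, the target satisfies
\[
 \sqrt T(K_\theta-K_{\bar\theta})\to K'[\eta]+K''[\mu',\nu']=MK'[\xi']+\Psi(\mu',\nu').
\]
The components of the observation in the range of $\cZ$ and in its complement give independent problems for $\xi'$ and $\nu'$, whose errors add. The first error is at least $\kappa/(s+CM^{-2})$ by the van Trees inequality. In the second problem, replacing $(\mu',\nu')$ by $(\mu,\nu)$ changes the bounded target and the Gaussian mean by $O(\alpha)$. Lemma~\ref{lem:lan}(d) and Fatou's lemma over $(\mu,\xi)$ yield
\begin{equation}\label{eq:late}
 \liminf T\,\mathsf m_t\ge\frac\kappa{s+CM^{-2}}+m_2(s)-C\alpha .
\end{equation}

Use \eqref{eq:early} for $t<\tau\sqrt T$, \eqref{eq:late} for $t\ge\delta T$, and \eqref{eq:middle} in between. By Fatou's lemma,
\begin{align*}
 \liminf\Bigl(\sum_{t<T}\mathsf m_t-\frac\kappa2\log T\Bigr)
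 \ge{}&\int_0^{\gamma^2\tau}m_1(s)\,ds+\kappa\log\frac{\delta}{\tau+C_\alpha}\\
 &+\int_\delta^1\Bigl(\frac{\kappa}{s+CM^{-2}}+m_2(s)\Bigr)ds-C\alpha .
\end{align*}
Insert this in Lemma~\ref{lem:post}. Then let $M\to\infty$, $\delta\to0$, $\tau\to\infty$ and $\alpha\to0$, in that order. The right side tends to $\lim_\tau\Phi_\tau(\lambda)$, and $\lambda$ was arbitrary.
\end{proof}

\subsection{Simulating a policy in the game}\label{sec:lowV}
A policy adapts at every step, whereas the player must announce a Gram matrix before seeing the data. The player therefore buys a small reserve of information, uses it to simulate a short stretch of the policy, and then buys back what that stretch consumed.

\begin{proof}[Proof of Proposition~\ref{prop:low}, part 2]
Let $v_*=\liminf\Los_T/\sqrt T$, which is finite. Along a subsequence, take policies with $\sup L^\pi\le(v_*+o(1))\sqrt T$. Fix $\mu$ and $\delta\in(0,1)$, and put $M=\delta^{-2}$. We first construct a strategy for $\norm\eta\le M$.

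\emph{Step 1: the policy as a design.} With $\gamma=\varepsilon/(\varepsilon+rM)$, put
\[
 \bar\theta=\theta_0+\gamma r\mu,\qquad
 \theta=\bar\theta+\gamma(r\nu+r^2\eta)\in\Theta_T .
\]
By \eqref{eq:reg}, the policy is a design whose parameter $D_T$ tends uniformly to $D=[\cZ\eta,B[\nu]]$. By \eqref{eq:energy} and \eqref{eq:reg},
\begin{equation}\label{eq:budget}
 \E\tr V\le C,\qquad \E\pay_h(V)\le v_*+o(1).
\end{equation}
By \eqref{eq:lln}, there is a deterministic $\iota_T\to0$ such that, with probability $1-o(1)$,
\begin{equation}\label{eq:clock}
 \Bigl\lVert\frac1T\sum_{t<k}(x_tx_t^\top-\Sigma)\Bigr\rVert\le\iota_T\qquad\text{for all }k\le T .
\end{equation}

\emph{Step 2: separating small and large steps.} Let $\sigma>0$ be a small number depending on $\delta$, to be fixed below. Put $d_1=\sqrt{\delta/2}$. Given $d_i$, set
\[
 n_i=1+\delta^{-1}d_i^{-2}+2\delta^{-2}.
\]
Choose $d_{i+1}<d_i$ so that Lemma~\ref{lem:lan}(c), with $\Gamma=2\delta I$, Gram matrices at most $\delta I$ and steps at most $d_{i+1}$, has error at most $\delta^2/n_i$. These numbers do not depend on $T$.

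Draw $i$ uniformly from $\{1,\dots,\lceil\delta^{-2}\sigma^{-1}\rceil\}$. Call step $t$ \emph{large} if $\norm{\zeta_t}>d_i$, \emph{small} if $\norm{\zeta_t}\le d_{i+1}$, and \emph{medium} otherwise. Halt the design before the first step that would do one of the following:
\begin{itemize}
\item violate \eqref{eq:clock};
\item raise $\sum\norm{\zeta_t}^2$ above $1/\delta$;
\item raise the same sum over medium steps above $\sigma$.
\end{itemize}
The medium ranges for different $i$ are disjoint. On a path with $\tr V\le1/\delta$, at most $1/(\delta\sigma)$ values of $i$ can trigger the third rule. With \eqref{eq:budget}, the halting probability is at most $C\delta$ for large $T$.

Modify the halted design as follows. A small step returns $D\zeta_t+w_{t+1}$, a medium step returns $w_{t+1}$, and a large step returns $B[\nu]z_t+w_{t+1}$, where $z_t=T^{-1/2}a_t$. There are boundedly many large steps, and \eqref{eq:clock} forces $\norm{x_t}^2/T=o(1)$ on each. By Lemma~\ref{lem:lan}(a), the modification changes the law by at most $C_\delta\sqrt\sigma+o(1)$ in TV. Fix $\sigma$ so that this is at most $\delta^2$ for large $T$.

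\emph{Step 3: the strategy.} Divide the steps that are not large into blocks of consecutive steps. A block ends before a large step, at the end of the design, or before the sum of $\norm{\zeta_t}^2$ over its small steps would exceed $\delta$. In the last case that sum is at least $\delta/2$. Hence there are at most $n_i$ blocks.

The player starts with the move $C\delta(\Sigma\oplus I)$ and splits off a $2\delta I$-observation as the reserve. A large step is simulated exactly by the pulse $z_t$. Given the simulated past, a block is a design made of small steps, with the medium steps acting as randomization. Its Gram matrix $V_{\rm s}$ satisfies $V_{\rm s}\preceq\delta I$. Lemma~\ref{lem:lan}(c) converts the reserve into the transcript of the block and a leftover $(2\delta I-V_{\rm s})$-observation.

Let the block have $n$ steps, and let $V_{\rm b}\succeq V_{\rm s}$ be the Gram matrix of all of them. By \eqref{eq:clock}, adding a positive semidefinite matrix of size $O(\iota_T)$ to the upper left block of $V_{\rm b}$ makes that block equal to $(n/T+C\iota_T)\Sigma$. The player makes the resulting matrix move, splits off a $V_{\rm s}$-observation, and adds it to the leftover.

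If the conversion were exact, this sum would be a $2\delta I$-observation conditionally on the whole simulated past. It would then be a new reserve independent of that past. By induction over blocks, the simulated transcript is within $\delta^2$ in TV of the modified design, and so within $2\delta^2$ of the halted design.

When the design ends, the player fills any remaining duration $\tau$ with the move $\tau\Sigma\oplus0$. Without halting, $\tau=o(1)$. If some move would take the total duration above one, the player scales it down and stops, which only lowers the payment.

\emph{Step 4: the payment.} Let $V_{\rm sim}$ be the Gram matrix of the simulated steps. The map $\pay_h$ is linear and nonnegative, and the number of moves is bounded independently of $T$. So the total payment is at most
\[
 \pay_h(V_{\rm sim})+C\delta+C\mathbf 1\{\text{halt}\}+o(1).
\]
This is at most $C/\delta$ on every path. By \eqref{eq:budget} and the TV bound, the expected payment is at most $v_*+C\delta$ when $\norm\eta\le M$ and $\norm{\mu+\nu}\le\varepsilon$, provided $T$ is large. Fix such a $T$.

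\emph{Step 5: unbounded $\eta$.} Begin instead with the move $\delta\Sigma\oplus0$. It costs at most $C\delta$ and yields an estimate $\hat\eta$ with $\E\norm{\hat\eta-\eta}^2\le C/\delta$. Subtract $J[\cZ\hat\eta,0]\Gamma$ from each later $\Gamma$-observation and run the strategy above, again stopping at duration one. That strategy now faces $\eta-\hat\eta$. The event $\norm{\eta-\hat\eta}>M$ adds at most $(C/\delta)\cdot C/(\delta M^2)\le C\delta$ to the expected payment. Since $\mu$ and $\delta$ were arbitrary, $\cV(\varepsilon)\le v_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Under CI, Lemma~\ref{lem:red} and Propositions~\ref{prop:upCI} and~\ref{prop:low} give
\[
 \Reg_T=\tfrac\kappa2(1+O(\omega_T))\log T+\cC(\varepsilon)+o(1).
\]
Part 2 follows, since under CI $\kappa>0$ exactly when $K'\ne0$.

If $K'=0$, then CI holds, $\kappa=0$, $m_1=0$, $\Xi=0$ and $\Psi=K''[\mu,\nu]$. Hence $\cC(\varepsilon)=\sup_\lambda\mmse(K''[\mu,\nu]\mid\mu)$. This is at most $\max_{\norm h\le\varepsilon}\norm{K''[\mu,\nu]}_*^2$, with equality for the uniform prior on a maximizing pair $\mu\pm\nu$. Since the largest value of $\norm\mu^2\norm\nu^2$ is $\varepsilon^4/4$, part 1 follows.

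Part 3 follows from Lemma~\ref{lem:red} and Propositions~\ref{prop:upV} and~\ref{prop:low}. Proposition~\ref{prop:V} shows that the limit is positive and finite.
\end{proof}

\section{Illustrations}\label{sec:ill}
\subsection{A scalar plant with two unknown coefficients}
Let $x_{t+1}=\theta_1x_t+\theta_2u_t+w_{t+1}$, with $Q=R=1$ and standard Gaussian noise. For small $\theta_1$,
\[
 K_\theta=\frac{\theta_1\theta_2}{1+\theta_2^2}+O(\theta_1^3).
\]
At a nominal model with $\theta_1=0$, the first coordinate is visible, the second is invisible, CI holds, and $\Xi=0$.

At $\theta_0=(0,0)$ we have $K'=0$ and $K''[\mu,\nu]=\mu\nu$, so $\Reg_T\to\varepsilon^4/4$.

At $\theta_0=(0,1)$ we have $S=2$, $\Sigma=1$, $K'[\mu]=\mu/2$ and $K''[\mu,\nu]=0$. Thus $\kappa=\varrho=1/2$ and $\Psi=\mu\nu/4$. Proposition~\ref{prop:C} gives
\[
 \Reg_T=\frac14\log T+\log\int_{-\varepsilon}^{\varepsilon}
 e^{\mu^2(\varepsilon^2-\mu^2)/8}\frac{d\mu}{\sqrt{2\pi e}}+o(1).
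\]
If $\theta_2$ were known, the exponential would be replaced by one. Here the optimal gain does not depend on the invisible coordinate even to second order. That coordinate is costly only because it biases estimation in closed loop.

\subsection{A harmful invisible direction}
Consider the family of \cite[Section~6.1]{Liu}, with
\[
 A_\theta=(0.6+0.3\theta)\oplus0,\quad B_\theta=(1+\theta,0)^\top,\quad Q=0.82\oplus1,\quad R=1,
\]
at $\theta_0=0$ and with Gaussian noise of covariance $0.2I$. Here $\cZ=0$, $S=2$, $K'[1]=(0.15,0)$ and $\Sigma_{11}=20/91$. Hence $H_*=9/910$ and $I_*=5/2$, and
\[
 \Reg_T\sim\frac{9\varepsilon^2}{910}\sqrt T\qquad\text{for }\varepsilon^4\le\frac{91}{9}.
\]
In this range nominal feedback is asymptotically minimax, including the constant.

\section{Conclusion}\label{sec:conc}
We identified the limit of local minimax regret in each of the three phases of structured adaptive LQR. Under controller identifiability, control reduces to passive estimation, and for noise satisfying Assumption~\ref{a4} the reduction is exact up to a vanishing error. Without it, the limit is the value of a design game at every nominal model and every radius constant. Two questions remain open. We do not know whether pulses strictly lower this value for some non-Gaussian noise law, or whether the additive constant \eqref{eq:C} remains correct without Assumption~\ref{a4}.

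\appendix
\section{Reduction to the Stationary Loss}\label{app:red}
\begin{proof}[Proof of Lemma~\ref{lem:red}]
For $t<T-\ell$, (F1) gives $K_{\theta,T-t}=K_\theta+O(\beta^\ell)$ and $S_{\theta,T-t}=S+O(r)$. Let $\Lambda$ be the part of either $R_T^\pi(\theta)$ or $L^\pi(\theta)$ incurred before $T-\ell$. In both cases the state obeys a stable recursion driven by the noise and the corresponding residual. Therefore
\[
 \E\sum_{t<T-\ell}\norm{x_t}^2\le C(T+\Lambda),\qquad
 \E\norm{x_{T-\ell}}^2\le C(1+\Lambda).
\]
Since $\beta^\ell$ is smaller than every power of $1/T$, the two partial losses agree up to a factor $1+O(r)$ and an additive $o(1)$.

It remains to complete a policy cheaply for either criterion. Using $K_0$ in the last $\ell$ steps adds $O(r^2(\ell+\Lambda))$ to $L^\pi$. Using $K_{\theta_0,j}$ with $j$ steps remaining adds to $R_T^\pi$ at most
\[
 C\sum_{j\le\ell}\norm{K_{\theta,j}-K_{\theta_0,j}}^2(1+\beta^{\ell-j}\Lambda),
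\]
because all but boundedly many of these closed-loop matrices are close to $F$. The gain difference is at most $C(r+\beta^j)$ and tends to zero for each fixed $j$, uniformly on $\Theta_T$. So the sum is $o(1)+O(r^2)\Lambda$.
\end{proof}

\section{Comparison of Designs with Gaussian Observations}\label{app:lan}
\begin{proof}[Proof of Lemma~\ref{lem:lan}]
(a) The first bound is $\int(f(w-d)-f(w))^2dw\le\int(d^\top\nabla f)^2dw$. The second follows from the Gaussian affinity formula. For the third, backward induction shows that the affinity of the two laws is at least $1-\sigma/2$, and TV is bounded by the Hellinger distance.

For the other parts, first consider designs for which $\tr V$ is bounded and $\max_t\norm{\zeta_t}\to0$ uniformly over paths. Let $\mathsf P_D$ be the law of the transcript. For bounded $D_j$ we claim that, under $\mathsf P_0$,
\begin{equation}\label{eq:lan}
 \log\frac{d\mathsf P_{D_j}}{d\mathsf P_0}
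 =\ip{D_j}{\Delta}_F-\tfrac12\tr(JD_jVD_j^\top)+o_P(1).
\end{equation}
Put $d_t=D_j\zeta_t$ and $U_t=2(f(w_{t+1}-d_t)/f(w_{t+1})-1)$. Differentiability of translations of $f$ in $L^2$ gives, conditionally on the past,
\[
 \E(U_t-d_t^\top\psi(w_{t+1}))^2=o(\norm{d_t}^2),\qquad
 \E U_t=-\tfrac14\norm{d_t}_J^2+o(\norm{d_t}^2).
\]
Hence $\sum U_t=\ip{D_j}\Delta_F-\frac14\sum\norm{d_t}_J^2+o_P(1)$. The conditional Lindeberg condition holds because $\psi(w)\in L^2$. It gives $\max_t|U_t|=o_P(1)$ and $\sum U_t^2=\sum\norm{d_t}_J^2+o_P(1)$ \cite{HH}. Expanding $\sum2\log(1+U_t/2)$ to second order proves \eqref{eq:lan}.

(b) Stop the design before $\tr V$ exceeds $\tr\Gamma+1$ or a step exceeds a threshold that tends slowly to zero. Stopping has $\mathsf P_0$-probability $o(1)$. For the stopped design, \eqref{eq:lan} and the martingale central limit theorem give contiguity, so stopping also has probability $o(1)$ under $D_j$. Le Cam's third lemma \cite{vdV} gives the stated limit.

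(c) It suffices to treat a sequence of designs with $d\to0$ and parameters $D_j\to D$. Append to the transcript a fresh $(\Gamma-V)$-observation $\Delta'$, and put $\bar\Delta=\Delta+\Delta'$. Let $\varphi_D$ be the density of a $\Gamma$-observation. By \eqref{eq:lan}, the likelihood ratio $\Lambda_j$ of the extended transcript satisfies
\[
 \log\Lambda_j=\ip{D_j}{\bar\Delta}_F-\tfrac12\tr(JD_j\Gamma D_j^\top)+o_P(1)
 =\log\frac{\varphi_{D_j}(\bar\Delta)}{\varphi_0(\bar\Delta)}+o_P(1).
\]

Under $D=0$, write $\Delta'$ as a $(\Gamma-\sigma I-V)$-observation plus an independent $\sigma I$-observation. Divide the first summand into many small Gaussian increments. Together with $\Delta$, these form a martingale with deterministic total conditional covariance, so their sum is asymptotically Gaussian. Convolution with the second summand shows that the density $\varphi^{(j)}$ of $\bar\Delta$ is positive and tends to $\varphi_0$ in $L^1$.

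Given a $\Gamma$-observation $z$, the kernel draws the extended transcript from its law under $D=0$ conditioned on $\bar\Delta=z$. Explicitly, it reweights $\mathsf P_0$ by the Gaussian density of $\Delta'$ at $z-\Delta$. It is therefore measurable in any history on which the design depends. Under $D_j$, its output has density
\[
 \Lambda_j'=\varphi_{D_j}(\bar\Delta)/\varphi^{(j)}(\bar\Delta)
\]
with respect to the null law. Thus $\Lambda_j-\Lambda_j'\to0$ in probability. Both variables are nonnegative, have mean at most one, and converge in law to a variable of mean one. They are consequently uniformly integrable, with means tending to one. Hence $\Lambda_j-\Lambda_j'\to0$ in $L^1$ and the singular mass vanishes.

(d) Fix $\sigma>0$. Stop the design before $V\preceq\Gamma+\sigma I$ fails or a step exceeds a threshold that tends slowly to zero. Stopping has probability $o(1)$. By (c), the transcript can be generated with TV error $o(1)$ from a $(\Gamma+2\sigma I)$-observation of $D_j$, and hence, by (a), of $D$. That observation is the sum of a $\Gamma$-observation and a $2\sigma I$-observation, and the latter is within $O(\sqrt\sigma)$ in TV of pure noise. The targets are bounded, so these replacements change the minimum mean squared error by $O(\sqrt\sigma)+o(1)$. Let $\sigma\to0$.
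\end{proof}

\section{Evaluation of the Constants}\label{app:eval}
\begin{proof}[Proof of Proposition~\ref{prop:C}]
Since $\Xi=0$, we have $m_2(s)=\mmse(\Psi\mid\mu)\le\E p(\mu)$. Equality holds when, given $\mu$, the vector $\nu$ is uniform on a maximizing pair $\pm\nu(\mu)$.

Let $\mathsf h$ denote differential entropy on $\cM$. In a Gaussian channel, the derivative of mutual information with respect to the signal-to-noise ratio is half the minimum mean squared error \cite{GSV}. Therefore
\[
 \int_0^\tau m_1(s)\,ds
 =2\varrho\Bigl(\mathsf h(\mu+\tau^{-1/2}\cZ^+G)+\frac12\log\det\frac{\tau\mathcal I}{2\pi e}\Bigr).
\]
Convolution increases entropy, and entropy is upper semicontinuous under weak convergence with converging second moments. So the entropy above tends to $\mathsf h(\mu)\in[-\infty,\infty)$. As $\kappa=\varrho\dim\cM$,
\[
 \cC(\varepsilon)=\sup\{2\varrho\,\mathsf h(\mu)+\E p(\mu)\}+\varrho\log\det\frac{\mathcal I}{2\pi e},
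\]
where the supremum is over laws on the $\varepsilon$-ball of $\cM$. It is attained by the density proportional to $e^{p(\mu)/(2\varrho)}$, which gives the formula.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:V}]
Monotonicity is clear from \eqref{eq:V}. The single move with $U=K'[\mu]$ and $\Lambda=0$ shows that $\cV(\varepsilon)\le H_*\varepsilon^2$.

On $\cN$, $B[\nu]=0$ implies $A[\nu]=0$, so $K'[\nu]$ is a linear function of $B[\nu]$. The move $0\oplus I$ thus yields an estimate of $K'[h]$ whose mean squared error does not depend on $\varepsilon$. Project it onto a $*$-ball containing all possible values and use it as $U$ for duration one. This bounds $\cV$ uniformly in $\varepsilon$.

For the lower bound, take $\mu=\eta=0$ and $\nu=\varsigma\varepsilon v$ with a uniform sign $\varsigma$. Represent a pulse by the matrix $0\oplus zz^\top$. Let move $k$ have duration $\tau_k$, and let $c_k$ be the trace of $S$ times its lower right block. Put $\bar c=\E\sum c_k$. Let $p_k$ be the posterior mean of $\varsigma$ before move $k$, and $p_\infty$ its final value.

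If the current posterior weights are $\pi_\pm$ and the next observation has densities $g_\pm$, then the conditional variance of $p_{k+1}$ is
\[
 4\pi_+^2\pi_-^2\int\frac{(g_+-g_-)^2}{\pi_+g_++\pi_-g_-}
 \le\int(\sqrt{g_+}-\sqrt{g_-})^2\le\varepsilon^2I_*c_k .
\]
The first inequality uses $\pi_+\pi_-(\sqrt{g_+}+\sqrt{g_-})^2\le\pi_+g_++\pi_-g_-$, and the second is Lemma~\ref{lem:lan}(a). The durations are predictable and sum to one, so
\[
 \E\sum_k\tau_kp_k^2\le\E p_\infty^2\le\varepsilon^2I_*\bar c .
\]

Given the past, Cauchy--Schwarz shows that move $k$ has expected payment at least $H_*\varepsilon^2\tau_k+c_k-2\varepsilon|p_k|\sqrt{H_*\tau_kc_k}$. Summing and applying Cauchy--Schwarz again, the Bayes payment is at least
\[
 H_*\varepsilon^2+\bar c\,\bigl(1-2\varepsilon^2\sqrt{H_*I_*}\bigr).
\]
This is at least $H_*\varepsilon^2$ when $4H_*I_*\varepsilon^4\le1$.
\end{proof}

\end{document}
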